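\documentclass[10pt, a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\begin{document}

\title{The Multiple Access Channel with Feedback and Correlated Sources:\\
Decode-Forward from Three Point-to-Point Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the decode-forward theorem of Ong and Motani for the three-node discrete memoryless multiple access channel with feedback and correlated sources (MACFCS). Three point-to-point codewords and a uniform dither are added in a finite group. Every receiver knows all the summands but one, and so sees an ordinary memoryless channel. Only the point-to-point theorems of Shannon and of Slepian and Wolf are quoted, and no multiuser random codebook or joint typicality analysis is needed. The proof covers arbitrarily correlated memoryless sources on finite alphabets, and it uses three of the nine original inequalities.
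\end{abstract}

\section{Introduction}

In this paper, we revisit the \emph{multiple access channel with feedback and correlated sources} (MACFCS). Two nodes observe dependent data, overhear each other through the channel, and must deliver all the data to a third node. The main theorem of Ong and Motani~\cite[Theorem~1]{om} gives nine inequalities under which this can be done by letting each source node decode the other's data. Their outline of a proof, given in more detail in \cite{om2}, uses five random codebooks and considers seven error patterns at the destination. It is written for sources made up of independent common and private parts, and the extension to other sources is asserted. We prove the theorem for every joint source distribution on finite alphabets, by reducing it to point-to-point coding.

Cooperation between independent sources through feedback was studied by Cover and Leung~\cite{cl}, and by Carleial~\cite{carleial} when the nodes have different outputs. Both use block Markov superposition coding, as Cover and El Gamal~\cite{ceg} did for the relay channel. Willems~\cite{willems} and Willems and van der Meulen~\cite{wvdm} introduced backward decoding, which shortens such arguments. For independent sources, the three inequalities that we use are the full-decoding case of the region in \cite{willems}.

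Correlated sources have been treated in several neighboring models. G\"und\"uz \emph{et al.}~\cite{gunduz} studied relay networks with side information. In one of their schemes, the source is compressed separately for each receiver and decoded backward. Murin \emph{et al.}~\cite{murin} considered multiple-access relay channels, and Amir and Steinberg~\cite{amir} considered cribbing encoders. We take the block structure, the backward order, and the separate description for each receiver from these two lines of work. Our contribution is to remove the superposition codebook, together with its error analysis.

\subsection{Channel Model}

All source and channel alphabets are finite. The source pairs are i.i.d.\ with distribution $p(s_1,s_2)$, and the channel is memoryless with transition probability $p^*(y_1,y_2,y_3|x_1,x_2)$. In a code of length $N$, the input of node $k\in\{1,2\}$ at time $t\le N$ is a function of its source sequence $S_k^N$ and its past outputs $Y_k^{t-1}$. Node 3, the destination, estimates $(S_1^N,S_2^N)$ from $Y_3^N$. The sources can be \emph{reliably transmitted} if there are such codes whose error probability tends to zero as $N\to\infty$. Thus the codes are deterministic and carry exactly one source pair per channel use. Entropies are in bits.

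\subsection{The Point-to-Point Channel}

We quote one coding result, which has a single sender, a single receiver, and no feedback.

\begin{fact}[\cite{shannon,sw}; see also \cite{sv}]\label{fact}
Consider i.i.d.\ copies of a pair $(S,T)$ and a memoryless channel of capacity $C$, all with finite alphabets. Let $m,n\to\infty$ with $m/n\to\rho>0$, where $\rho H(S|T)<C$. Then there are encoders mapping $S^m$ to $n$ channel inputs, and decoders estimating $S^m$ from the $n$ outputs and the side information $T^m$, whose error probability tends to zero.
\end{fact}

This is Slepian--Wolf compression to $nR$ bits, with $\rho H(S|T)<R<C$, followed by a channel code of vanishing maximal error probability.

The closest work in method is that of Ghaddar \emph{et al.}~\cite{lego}, who assemble codes for many network problems from point-to-point codes and shared dithers. Revealing a dither to the receiver to obtain a symmetric channel is a standard device \cite{hou,ez,lego}, and the map from uniform symbols to non-uniform inputs is Gallager's~\cite[Section~6.2]{gallager}. Song and Devroye~\cite{song} used sums of lattice codewords for decode-forward on the Gaussian relay channel. What is particular to our construction is the arrangement of the codes. The cooperative code ranges over a whole group, while the two codes exchanged by the source nodes lie in coordinate subgroups. We have not seen this reduction elsewhere.

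Section~\ref{sec:df} contains the theorem and its proof. Section~\ref{sec:cf} explains why we leave out the other theorem of \cite{om}, on compress-forward. Section~\ref{sec:comp} compares our conditions and proof with the earlier ones.

\section{Full Decoding at Sources}\label{sec:df}

Three things happen in each block. Node 1 describes its new data to node 2, node 2 describes its new data to node 1, and the two together describe the previous block's data to the destination. We use one point-to-point code for each task and add the codewords. This gives the following theorem.

\begin{thm}\label{thm:main}
The sources of a three-node discrete memoryless MACFCS can be reliably transmitted if, for some finite-valued $W$ and some distribution $p(w)p(x_1|w)p(x_2|w)p^*(y_1,y_2,y_3|x_1,x_2)$,
\begin{subequations}\label{eq:three}
\begin{align}
H(S_1,S_2) &< I_0 := I(X_1,X_2;Y_3), \label{eq:c0}\\
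H(S_1|S_2) &< I_1 := I(X_1;Y_2|W,X_2), \label{eq:c1}\\
H(S_2|S_1) &< I_2 := I(X_2;Y_1|W,X_1). \label{eq:c2}
\end{align}
\end{subequations}
\end{thm}

The theorem of Ong and Motani follows by merging their auxiliary random variables.

\begin{cor}[{\cite[Theorem~1]{om}}]\label{cor}
Let $W=(Q,W_0,W_1,W_2)$, and let the joint distribution be
\[
p(q)p(w_0|q)p(w_1|q)p(w_2|q)p(x_1|w)p(x_2|w)p^*(y_1,y_2,y_3|x_1,x_2).
\]
The sources of a three-node discrete memoryless MACFCS can be reliably transmitted if, for both $(k,l)=(1,2)$ and $(k,l)=(2,1)$,
\begin{align*}
&H(S_1,S_2) < I(X_1,X_2;Y_3|Q),\\
&H(S_k|S_l) < \min\big[I(X_k;Y_l|W,X_l),\; I(W_k;Y_3|Q,W_0,W_l)+I(X_k;Y_3|W,X_l)\big],\\
&I(S_1;S_2) < I(W_0;Y_3|Q,W_1,W_2),\\
&H(S_k) < I(W_0,W_k;Y_3|Q,W_l)+I(X_k;Y_3|W,X_l),\\
&H(S_1|S_2)+H(S_2|S_1) < I(W_1,W_2;Y_3|Q,W_0)+I(X_1,X_2;Y_3|W).
\end{align*}
\end{cor}

Indeed, the first entries of the two minima give \eqref{eq:c1} and \eqref{eq:c2}. The first line gives \eqref{eq:c0}, because $I(X_1,X_2;Y_3|Q)=H(Y_3|Q)-H(Y_3|X_1,X_2)\le I_0$.\footnote{Infinite auxiliary alphabets add nothing. The numbers $I_0,I_1,I_2$ are determined by the mean over $w$ of the bounded finite-dimensional vector with entries $p(x_1|w)p(x_2|w)$, $I(X_1;Y_2|X_2,W=w)$, and $I(X_2;Y_1|X_1,W=w)$. Such a mean is a convex combination of finitely many values of the vector.}

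\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}:}
The inequalities are strict, so by continuity we may assume that all $p(w)$ and $p(x_k|w)$ are multiples of $1/M$ for an integer $M$. Choose a map $g$ on $\mathbb{Z}_M$ that takes each value $w$ exactly $Mp(w)$ times, and maps $f_k(w,\cdot)$ on $\mathbb{Z}_M$ that take each value $x_k$ exactly $Mp(x_k|w)$ times. Let $G=\mathbb{Z}_M^3$. To \emph{send} $(a_0,a_1,a_2)\in G$ means to set
\[
W=g(a_0),\qquad X_1=f_1(W,a_1),\qquad X_2=f_2(W,a_2).
\]
For this, node $k$ needs only $a_0$ and $a_k$. Sending a uniform element of $G$ produces the distribution in the theorem.

\medskip
\noindent\emph{Three channels.} Let
\[
G_0=G,\qquad G_1=\{0\}\times\mathbb{Z}_M\times\{0\},\qquad G_2=\{0\}\times\{0\}\times\mathbb{Z}_M .
\]
For $j=0,1,2$, define the point-to-point \emph{channel $j$} as follows. On input $v\in G_j$, draw $E$ uniformly from $G$, send $v+E$, and output $(E,Y_{3-j})$.

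The capacity of channel $j$ is at least $I_j$. To see this, let the input $V$ be uniform on $G_j$. Since $E$ is independent of $V$, the sum $V+E$ is uniform on $G$, and
\[
I(V;E,Y_{3-j})=H(Y_{3-j}|E)-H(Y_{3-j}|X_1,X_2).
\]
For $j=0$, the sum is independent of $E$, so $H(Y_3|E)=H(Y_3)$. For $j=1$, conditioning on $E$ fixes coordinates 0 and 2 of the sum and leaves coordinate 1 uniform. That is, it fixes $W$ and $X_2$ and leaves $X_1$ with distribution $p(x_1|W)$, so $H(Y_2|E)=H(Y_2|W,X_2)$. The case $j=2$ is symmetric. In each case the difference above equals $I_j$.

\medskip
\noindent\emph{Three codes.} Fix an integer $B$ so large that \eqref{eq:three} still holds with the left sides multiplied by $1+1/B$. Put $m=\lceil N/B\rceil$ and $n=\lfloor N/(B+1)\rfloor$, so that $m/n\to1+1/B$. Fact~\ref{fact} gives a code for each channel $j$, with an encoder $c_j$ taking values in $G_j^n$ and an error probability $\epsilon_j\to0$, for the following task.
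\begin{center}
\begin{tabular}{cccc}
encoder & source & side information & decoder used by\\ \hline
$c_0$ & $(S_1^m,S_2^m)$ & none & node 3\\
$c_1$ & $S_1^m$ & $S_2^m$ & node 2\\
$c_2$ & $S_2^m$ & $S_1^m$ & node 1
\end{tabular}
\end{center}

Append $Bm-N$ dummy pairs drawn from $p(s_1,s_2)$ to the source sequence, and cut it into $B$ blocks $\mathbf{S}(b)=(\mathbf{S}_1(b),\mathbf{S}_2(b))$ of length $m$. Draw dithers $\mathbf{D}(1),\dots,\mathbf{D}(B+1)$ uniformly from $G^n$. All these draws are independent, and for now they are revealed to every node. We use $B+1$ blocks of $n$ channel uses and ignore any uses left over. In block $b$, the source nodes aim to send, symbol by symbol,
\begin{equation}\label{eq:sum}
c_0\big(\mathbf{S}(b-1)\big)+c_1\big(\mathbf{S}_1(b)\big)+c_2\big(\mathbf{S}_2(b)\big)+\mathbf{D}(b).
\end{equation}
Terms that refer to source block $0$ or $B+1$ are omitted, so there are $3B$ codewords in all. The \emph{offset} of a codeword is the sum of the other terms of \eqref{eq:sum} in its block.

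\medskip
\noindent\emph{The ideal run.} Suppose first that a genie sends \eqref{eq:sum} in every block. Consider a codeword of $c_j$ in block $b$, with offset $\mathbf{E}$. Given all the source blocks, $\mathbf{E}$ is a translate of $\mathbf{D}(b)$, and so is uniform on $G^n$. Hence, given the source blocks, $(\mathbf{E},\mathbf{Y}_{3-j}(b))$ is distributed exactly as the output of channel $j$ for this codeword. The decoder of $c_j$, applied to this pair and its side information, therefore errs with probability $\epsilon_j$. All $3B$ decodings are correct except with probability at most $B(\epsilon_0+\epsilon_1+\epsilon_2)$.

\medskip
\noindent\emph{The actual run.} Without the genie, the nodes compute inputs and offsets from their own estimates of the source blocks. The source nodes decode after each block, and the destination decodes backward at the end. Write the outputs at each time as a function of the inputs and an independent noise variable, and give both runs the same sources, dithers, and noise. Assume that all $3B$ decodings of the ideal run are correct.

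Suppose that both source nodes know $\mathbf{S}(b-1)$ before block $b$, which is vacuous for $b=1$. Node 1 then knows every term of \eqref{eq:sum} except $c_2(\mathbf{S}_2(b))$, so it knows the offset of that codeword. The missing term vanishes in coordinates 0 and 1, so node 1 can also form its own input. The same holds for node 2 by symmetry. Block $b$ is thus identical in the two runs, and if $b\le B$, both nodes learn $\mathbf{S}(b)$ at its end. By induction, the runs agree in all blocks.

The destination knows the offset $\mathbf{D}(B+1)$ of $c_0(\mathbf{S}(B))$, so it recovers $\mathbf{S}(B)$. Once it has $\mathbf{S}(b)$ with $b\ge2$, it knows the offset of $c_0(\mathbf{S}(b-1))$ and recovers $\mathbf{S}(b-1)$. It therefore recovers every block.

The actual error probability is thus at most $B(\epsilon_0+\epsilon_1+\epsilon_2)$, averaged over the dithers and dummy pairs. Fixing values of these that do at least as well as the average gives a deterministic code of length $N$. Since $B$ is fixed, its error probability tends to zero. \hfill$\square$

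\medskip
We note that the source distribution enters only through Fact~\ref{fact}. This is why no common part has to be identified.

\section{Full Decoding at Destination}\label{sec:cf}

Ong and Motani also state a compress-forward result \cite[Theorem~2]{om}, which is separate from the theorem above. It does not hold as printed there, because the quantized output $\tilde Y_k$ of node $k$ may depend on $X_k$ at no cost in rate. With their variables $Q,U_1,U_2$ constant and the inputs independent, its hypotheses are, for $(k,l)=(1,2)$ and $(2,1)$,
\begin{align*}
H(S_k|S_l)&<I(X_k;\tilde Y_1,\tilde Y_2,Y_3|X_l), &
H(S_1,S_2)&<I(X_1,X_2;\tilde Y_1,\tilde Y_2,Y_3),\\
I(\tilde Y_k;Y_k|X_k)&<I(\tilde Y_k;Y_3|\tilde Y_l), &
\textstyle\sum_{i=1}^2 I(\tilde Y_i;Y_i|X_i)&<I(\tilde Y_1,\tilde Y_2;Y_3).
\end{align*}
Let the inputs be uniform bits, let $Y_1$ and $Y_2$ be constant, and let $Y_3$ consist of the two inputs, each erased independently with probability $1/2$. Take $\tilde Y_k=X_k$ and independent sources of entropy $3/4$ each. The hypotheses become $3/4<1$, $3/2<2$, $0<1/2$, and $0<1$. However, the channel from $(X_1,X_2)$ to $Y_3$ has capacity $1<H(S_1,S_2)$. By Shannon's converse, reliable transmission is impossible even for a single encoder holding both sources.

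\section{Comparisons}\label{sec:comp}

We first show that the six inequalities dropped from Corollary~\ref{cor} are a real restriction. Let the inputs be binary and $Y_3=(X_1,X_2)$, and let each source node receive the other's input erased with probability $1/2$. Let $S_k=(T_0,T_k)$, where $T_0,T_1,T_2$ are independent bits of entropies $1,1/3,1/3$. With constant $W$ and uniform inputs, the conditions \eqref{eq:three} read $5/3<2$ and $1/3<1/2$, so Theorem~\ref{thm:main} applies. In Corollary~\ref{cor}, on the other hand, $I(X_k;Y_l|W,X_l)=H(X_k|W)/2$, so the second line forces $H(X_k|W)>2/3$ for both $k$. Then
\[
I(W_0;Y_3|Q,W_1,W_2)\le I(W;X_1,X_2)\le 2-H(X_1|W)-H(X_2|W)<2/3<I(S_1;S_2),
\]
and the third line fails. Hence Theorem~\ref{thm:main} is strictly stronger.

That gain comes from backward decoding, and we do not claim it as a new idea. The simplest earlier route to \eqref{eq:three} that we know is to adapt the backward decoding arguments of \cite{willems,gunduz}. One draws a codebook for $W$ and two conditional codebooks for each of its codewords, defines a decoding rule for each receiver, and bounds the probability of its false candidates over this ensemble. The point-to-point theorem cannot simply be quoted there, since the three receivers decode different parts of one shared random code.

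In \eqref{eq:sum}, the dither makes the channel seen by each decoder the same whatever the other two codes are. The three codes can therefore be chosen separately, and their construction and decoding rules play no role. The ensemble and its analysis are replaced by one entropy identity and the fact that a translate of a uniform variable is uniform.

\end{document}
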